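# Exact Euclidean Projections in Linear Time at Polynomial Cost per Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Ye (2009) project a vector of length $n$ onto the $\ell_1$ ball, or onto a certain polyhedron, in $O(n\log(1/\delta))$ operations for accuracy $\delta$. We study the larger class of boxes and $\ell_1$ balls cut by $k$ arbitrary linear inequalities. The known exact linear-time method for this class spends $k^{O(k)}$ operations per coordinate. We reduce this to $k^{O(1)}$ with a deterministic algorithm, and to $O(k^2\log k)$ with a randomized one. Each bound has an additive term that is exponential in a power of $k$ and independent of $n$. Neither contains a factor $\log n$, an accuracy parameter or a condition number.

## 1. Introduction

Given $v\in\mathbb R^n$ and a nonempty closed convex set $G$, we wish to compute the nearest point

$$\pi_G(v)=\arg\min_{x\in G}\tfrac12\|x-v\|^2. \tag{1}$$

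Our sets have the form

$$G=\{x\in\mathbb R^n \mid l\le x\le u,\ Ax\le b\},\qquad A\in\mathbb R^{k\times n}, \tag{2}$$

where the bounds may be infinite. We assume that a point of $G$ is known and has been moved to the origin, so that $l\le0\le u$ and $b\ge0$. This assumption is not needed for simplices and $\ell_1$ balls with side constraints (Lemma 1).

Projected gradient methods solve (1) at every step. The $\ell_1$ ball arises in sparse learning (Duchi et al., 2008), and a set (2) with three rows arises in label ranking (Shalev-Shwartz & Singer, 2006). Liu and Ye (2009) reduced both projections to scalar equations, which bisection solves to accuracy $\delta$ with $O(\log(1/\delta))$ passes over $v$.

Exact algorithms are also known. Brucker (1984) handles one constraint in $O(n)$ time, and Condat (2026) recently obtained linear time for the $\ell_{1,\infty}$ ball. The closest work to ours is that of Megiddo and Tamir (1993), who obtain $O(n)$ time for every fixed $k$ by multidimensional search (Megiddo, 1984). Refinements of that search (Dyer, 1986; Agarwal et al., 1993) bring the bound to $k^{O(k)}n$, the best linear bound we know of in the literature.

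For linear programs in $k$ variables, Clarkson (1995) achieved $O(k^2n)$ plus a lower-order term, and the bound is now $O(k^2n+k^{50})$ (arXiv:2612.15390). Clarkson's sampling relies on the optimum being determined by $k$ constraints, whereas the multipliers of (1) can depend on all $n$ coordinates. Cui et al. (2026) solve separable quadratic programs exactly, in time polynomial in $n$ and the encoding length of $A$.

We show that the factor multiplying $n$ can be made polynomial in $k$. Theorems 1 and 2 compute $\pi_G(v)$ exactly in

$$k^{O(1)}\,n+2^{k^{O(1)}}\quad\text{operations, deterministically}, \tag{3}$$

$$O(k^2\log k\cdot n)+2^{O(k\log^2k)}\quad\text{expected operations}. \tag{4}$$

For comparison, projection onto the subspace $Ax=0$ by the usual normal equations already costs $\Theta(k^2n)$.

**Notation:** We take $k\ge2$ and put $d=k+3$. The columns of $A$ are $a_i$. The symbol $\Gamma$ stands for any quantity bounded by $2^{d^{O(1)}}$. Arithmetic operations and comparisons on reals have unit cost. So do square roots, which only Theorem 1 uses, and uniform random draws, which only Theorem 2 uses. A linear program with $O(d)$ variables and $M$ constraints is solved deterministically in $d^{O(d)}M$ operations (Chazelle & Matoušek, 1996). For Helly's theorem, centerpoints, arrangements and the $\varepsilon$-net theorem, see Matoušek (2002).

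**Organization:** Section 2 reduces the projection to finding signs, Section 3 gives the two algorithms, and Section 4 concludes.

## 2. Reformulation as a Sign Finding Problem

We first pass to the Lagrangian dual, and then show how a few sign tests determine many signs.

### 2.1. The Dual Function

**Lemma 1** *Let $A'\in\mathbb R^{k\times n}$ be nonnegative. Projecting onto $\{x\ge0\mid Ax\le b\}$ or onto $\{x\mid Ax+A'|x|\le b\}$, or detecting that the set is empty, reduces to two projections onto sets (2) that contain the origin and have $k$ rows and at most $2n+1$ variables.*

**Proof:** For the first set, project $(0,1)$ onto the cone $\{(x,\tau)\ge0\mid Ax\le\tau b\}$. Points with $\tau=0$ are at distance at least 1, while small multiples of any point with $\tau>0$ are closer. So the projection has $\tau>0$ exactly when the set is nonempty. In that case, move its point $x/\tau$ to the origin.

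For the second set, project $(v,-v)$ onto

$$\{(x^+,x^-)\ge0\mid A(x^+-x^-)+A'(x^++x^-)\le b\}.$$

If $x_i^+$ and $x_i^-$ are both positive, lowering them equally preserves feasibility and decreases the objective. Thus the supports are disjoint at the optimum. On such pairs the problem coincides with the original one for $x=x^+-x^-$, up to a constant in the objective. □

For a polyhedron $X\ni0$, initially the box $[l,u]$, define

$$F(\lambda)=b^T\lambda+\max_{x\in X}\Big\{\langle v-A^T\lambda,x\rangle-\tfrac12\|x\|^2\Big\}. \tag{5}$$

The maximizer is $x(\lambda)=\pi_X(v-A^T\lambda)$. The function $F$ is convex, differentiable and piecewise quadratic, with $\nabla F=b-Ax(\lambda)$. It is nonnegative on $\mathbb R^k_+$, so it attains its minimum on every nonempty polyhedron in $\mathbb R^k_+$ (Frank & Wolfe, 1956).

Let $x^\star$ be the projection of $v$ onto $X\cap\{Ax\le b\}$. By the KKT conditions, $\lambda\ge0$ minimizes $F$ on $\mathbb R^k_+$ if and only if

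$$x(\lambda)=x^\star,\qquad \lambda^T(b-Ax^\star)=0. \tag{6}$$

For the $\ell_1$ ball, $-F'$ is the auxiliary function of Liu and Ye on $\lambda\ge0$.

When $X$ is the box, $x_i(\lambda)$ is $v_i-a_i^T\lambda$ clipped to $[l_i,u_i]$. Put $p_i=(a_i,v_i,l_i,u_i)\in\mathbb R^d$, recording an infinite bound as 0. Let $e_l,e_u$ be the last two unit vectors, and set

$$w(\lambda)=(-\lambda,1,0,0),\qquad q^-(\lambda)=w(\lambda)-e_l,\qquad q^+(\lambda)=e_u-w(\lambda).$$

The signs of $\langle p_i,q^-(\lambda)\rangle$ and $\langle p_i,q^+(\lambda)\rangle$ tell which quadratic piece of the $i$-th term of (5) applies at $\lambda$.

### 2.2. Inferring Signs by Elimination

A finitely generated convex cone $K\subseteq\mathbb R^d$ is *valid* for $p$ if $\langle p,q\rangle\ge0$ for all $q\in K$, with equality only when $-q\in K$. Sums of valid cones are valid. The cone *decides* $q$ if $q\in K$ or $-q\in K$. A valid cone that decides $q$ determines whether $\langle p,q\rangle$ is positive, zero or negative.

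The following procedure is vertical decomposition (Ezra et al., 2017) in homogeneous form. Its input is $p$ and a list $q_1,\dots,q_s$ with $s\ge d$. First negate each $q_j$ with $\langle p,q_j\rangle<0$. Then, for $t=1,\dots,d$:

1. Scale the vectors by positive factors so that their $t$-th entries lie in $\{-1,0,1\}$.
2. Among the vectors with entry $1$, if any, choose as *pivot* the first one $g$ that minimizes $\langle p,\cdot\rangle$. Subtract $g$ from all of them. Record $g$ as a generator, and also $-g$ if $\langle p,g\rangle=0$.
3. Do the same for the vectors with entry $-1$.

The output $K$ is the cone of the recorded generators. It is determined by its *record*: the positions and initial signs of the pivots, and which generators vanish on $p$. There are at most $(4s+1)^{2d}$ records.

**Lemma 2** *i) $K$ is valid for $p$, has at most $4d$ generators, and decides every member of the list. The procedure needs only $O(ds)$ sign tests of linear functions of $p$.*

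*ii) If the list members and a further vector $q$ are independent and identically distributed, then $K$ fails to decide $q$ with probability at most $2d/s$.*

*iii) For a fixed list, $m$ explicit vectors $p$ can be processed in $O(dsm)+s^{O(d)}$ operations.*

**Proof:** All current vectors remain nonnegative on $p$, and round $t$ clears their $t$-th entries. They end at zero, so each signed list member is a nonnegative combination of generators. A combination that vanishes on $p$ uses only generators whose negatives were recorded. This proves i).

For ii), run the procedure on all $s+1$ vectors. Deleting a vector that is never a pivot leaves the cone unchanged. Hence at most $2d$ vectors are undecided by the cone computed from the other $s$. These $s+1$ events are equally likely.

For iii), the current vectors depend on $p$ only through the initial signs, which have at most $(s+1)^d$ patterns, and the earlier pivots. Store them in a tree indexed by these choices and filled on first use. For each $p$ we then maintain only the $s$ inner products, at cost $O(ds)$ initially and $O(s)$ per round. □

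The next lemma is a form of the point location theorem of Meiser (1993).

**Lemma 3** *The signs of $\langle p,q\rangle$ for $H\ge2$ given vectors $q$ can be found with $d^{O(1)}\log H$ sign tests, by a decision tree constructible in $H^{d^{O(1)}}$ operations. A randomized version makes $O(d^2\log H)$ tests and $d^{O(d)}H$ other operations in expectation.*

**Proof:** Repeatedly apply the procedure to a list drawn from the vectors not yet decided. A random list of length $4d$ halves their number in expectation, which gives the randomized version.

Now take a random list of length $s$, fix a record, and condition on its pivots. The probability that its cone decides the whole list, but fewer than half of the remaining vectors, is at most $2^{2d-s}$. For $s=O(d\log d)$ we have $(4s+1)^{2d}2^{2d-s}<1$. Some list therefore halves the number for every $p$, and exhaustive search finds it. □

### 2.3. Groups and Nets

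A *grouping* of a multiset $P\subset\mathbb R^d$ is a partition into groups $B$, each with a cone $K_B$ valid for all its members. It has *error* $\varepsilon$ if, for every $q$, the groups whose cones do not decide $q$ hold at most $\varepsilon|P|$ vectors. This is a variant of the simplicial partitions of Matoušek (1992). If every group is grouped again and the cones are added, the errors multiply.

A vector $p$ *splits* a set $T$ if $\langle p,\cdot\rangle$ takes both a positive and a negative value on $T$. Call $S\subset\mathbb R^d$ an *$\varepsilon$-net* for $P$ if every $T$ with $|T|\le d$ that no member of $S$ splits is split by at most $\varepsilon|P|$ members of $P$. We do not require $S\subseteq P$. These ranges have VC dimension $O(d^2\log d)$. Thus a random sample of size $(d/\varepsilon)^{O(1)}$ is an $\varepsilon$-net with probability at least $3/4$, and the same holds for weighted sets.

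**Lemma 4** *Given $S$, in $(|S|+d)^{O(d)}$ operations one can list a family $\mathcal T$ of sets of at most $d$ vectors, such that their cones cover $\mathbb R^d$ and no member of $S$ splits any of them.*

**Proof:** Form the arrangement of the coordinate hyperplanes and the hyperplanes $p^\perp$ for $p\in S\setminus\{0\}$. Its closed faces are pointed cones. Fix a nonzero vector $r_\Phi$ in each nonzero closed face $\Phi$.

Given $q$, start with a full-dimensional face $\Phi$ containing it. Subtract the largest multiple of $r_\Phi$ that keeps it in $\Phi$. The remainder lies on a hyperplane of the arrangement that does not contain $r_\Phi$. Intersect $\Phi$ with this hyperplane and repeat.

After at most $d$ steps the remainder is zero. The vectors used all lie in the initial face, so no member of $S$ splits them. They are determined by that face and at most $d$ hyperplanes, and we list all such choices. □

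## 3. Efficient Euclidean Projections

Both algorithms group the vectors $p_i$ and then solve many subproblems, each of which examines only a small fraction of them. We use the following count twice.

**Lemma 5** *Suppose that a recursive call of size $m\le n$ costs at most $am+En^{1/4}$, where $a,E\ge1$, and makes at most $\kappa\ge2$ calls, each of size at most $m/\kappa^2$. Suppose also that calls of size zero make no calls. Then the total cost is $O(an+(\kappa E)^4)$. If the cost and the number of calls are bounded in expectation, so is the total.*

**Proof:** At depth $j$ there are at most $\kappa^j$ calls, in expectation, each of size at most $n\kappa^{-2j}$. The sizes sum to at most $2n$, and there are $O(\kappa\sqrt n)$ calls. Finally, $\kappa En^{3/4}\le n+(\kappa E)^4$. □

Powers of $\log n$ will be absorbed through $(\log n)^j\le j^{O(j)}n^{1/4}$ for $j\ge2$.

### 3.1. Euclidean Projections by Nested Search

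The main task is to group deterministically at polynomial cost per vector. As in median-of-medians selection (Blum et al., 1973), we replace small packs of vectors by fewer proxies and recurse. The proxies come from isotropic position, which Hopkins et al. (2020) used for point location.

We need a theorem of Dadush and Ramachandran (2024). Given $s$ nonzero vectors $p_i$ spanning $\mathbb R^r$, their deterministic algorithm takes $s^{O(1)}$ operations and returns one of the following:

- a subset whose ratio of size to rank exceeds $s/r$;
- weights $z_i>0$ with $z_ip_i^TM^{-1}p_i\le2r/s$ for all $i$, where $M=\sum_i z_ip_ip_i^T$.

**Lemma 6** *From $s\ge d$ vectors in $\mathbb R^d$ one can compute at most $8d^3$ proxies in $s^{O(1)}$ operations, with the following property. If no proxy splits a finite set $T$, then at least $s/(4d)$ of the vectors do not split $T$.*

**Proof:** Zero vectors split nothing and may be replaced by arbitrary nonzero ones. Apply the cited algorithm, passing to the returned subset until it returns weights. We obtain $s'$ vectors of rank $r$ with $s'/r\ge s/d$.

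A Cholesky factor of $M$ gives coordinates on their span in which the normalized vectors $\hat p_i$ satisfy

$$\sum_i\langle\hat p_i,y\rangle^2\ge\frac{s'}{2r}\|y\|^2\qquad(y\in\mathbb R^r).$$

For each $y$, at least $s'/(4r)$ of them therefore have $|\langle\hat p_i,y\rangle|\ge\|y\|/(2\sqrt r)$.

In these coordinates, take as proxies all $e_a$ and all $e_a-\frac{j}{3r}e_{a'}$ with $a\ne a'$ and $j$ an integer, $|j|\le3r$. The members of $T$ act on the span as vectors $y\in\mathbb R^r$. If no proxy splits $T$, these vectors lie in the closure of one open cell of the arrangement of the proxies.

On that cell, the index and sign of the entry of largest absolute value are fixed. Two points of the cell, scaled to have maximum norm 1, are within Euclidean distance $1/(3\sqrt r)$. So at least $s'/(4r)\ge s/(4d)$ of the vectors have constant sign on the cell. □

**Lemma 7** *A grouping of $m$ vectors with error $1/(32d^4)$ can be computed deterministically in $d^{O(1)}m+\Gamma$ operations. It has at most $\Gamma$ groups and generators.*

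**Proof:** We use two conversions.

*From a net to a grouping.* Let $S$ be an $\varepsilon$-net of size $d^{O(1)}$, and let $Q$ be the union of the sets of Lemma 4. By Lemma 3, classify the vectors by their signs on $Q$, at cost $d^{O(1)}$ each plus $\Gamma$. Let $K_B$ be generated by the members of $Q\cup-Q$ that are nonnegative on $B$. A group whose members do not split $T\in\mathcal T$ decides all of $\operatorname{cone}(T)$. Hence the error is at most $\varepsilon$.

*From a grouping to a net.* Given a grouping as in the statement, choose one representative per group, weighted by the size of the group. Find a $1/(32d^3)$-net of size $d^{O(1)}$ among the representatives by exhaustive search. This takes $\Gamma$ operations, since it suffices to test one $T$ for each $d$-tuple of faces of their arrangement. In a group that decides every member of $T$, a vector splits $T$ exactly when its representative does. The other groups hold a fraction at most $d/(32d^4)$. We thus have a $1/(16d^3)$-net for all the vectors.

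*The algorithm.* Choose $J=O(d\log d)$ with $(1-\frac1{16d})^J\le1/(32d^4)$, and put $s=16d^3J$. Start with one group and the cone $\{0\}$. In each of $J$ rounds, find a net $S$ for every current group $B$, and use it to refine $B$.

If $|B|<s$, take $S=B$. Otherwise form $\lfloor|B|/s\rfloor$ disjoint packs of size $s$, and let $B'$ be the multiset of their proxies. Group $B'$ recursively, and convert the result to a $1/(16d^3)$-net $S$ for $B'$.

Suppose that no member of $S$ splits $T$, where $|T|\le d$. Then at least half of the packs have no proxy that splits $T$. The packs cover at least half of $B$, so at least $|B|/(16d)$ members of $B$ do not split $T$. Thus $S$ is a $(1-\frac1{16d})$-net for $B$, and $J$ rounds give the required error.

*The cost.* All nets have size $d^{O(1)}$, whatever the depth of the recursion. So there is a fixed $\Gamma_0=2^{d^{O(1)}}$ such that a call on $m'$ vectors costs $d^{O(1)}m'+\Gamma_0$ and makes at most $\Gamma_0$ calls. Their inputs are nonempty and have total size at most $8d^3Jm'/s=m'/2$.

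Put $j_0=\lceil\log_2\Gamma_0\rceil$. There are at most $\Gamma_0^{j_0}$ calls of depth less than $j_0$, and at most $2m/\Gamma_0$ other calls. The total is $d^{O(1)}m+\Gamma$. □

We next state the nested search of Megiddo (1984) in the form we need.

**Lemma 8** *Let $\Pi\subseteq\mathbb R^k_+$ be a nonempty polyhedron, and fix $H\ge2$ affine functions. Suppose a routine, given a flat $\Lambda$ and the signs of these functions at a minimizer of $F$ on $\Pi\cap\Lambda$, returns some minimizer on $\Pi\cap\Lambda$ and the gradient there. Then $F$ can be minimized on $\Pi$ with $(d\log H)^{O(d)}$ calls of the routine, linear programs and runs of Lemma 3. With the randomized version of Lemma 3, the bound holds in expectation.*

**Proof:** We minimize on $\Pi\cap\Lambda\neq\emptyset$ by induction on $\dim\Lambda$. Fix an unknown minimizer $\bar\lambda$, run Lemma 3 on $(1,\bar\lambda)$, and call the routine. It remains to answer the sign test for an affine function $h$.

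If $h$ vanishes on $\Lambda$, or has no zero in $\Pi\cap\Lambda$, any point of $\Pi\cap\Lambda$ gives the answer. Otherwise, recursively find a minimizer $\lambda'$ on $\Pi\cap\Lambda\cap\{h=0\}$, and consider the convex set

$$\{\lambda\in\Pi\cap\Lambda\mid\nabla F(\lambda')^T(\lambda-\lambda')<0\}.$$

If this set is empty, $\lambda'$ is a minimizer on $\Pi\cap\Lambda$, and we return it. If not, it contains $\bar\lambda$ and avoids $\{h=0\}$, so any of its points gives the answer. Each of the at most $k+1$ levels makes $d^{O(1)}\log H$ tests. □

These lemmas give our worst-case bound.

**Theorem 1** *The projection onto (2) can be computed exactly and deterministically in $k^{O(1)}n+2^{k^{O(1)}}$ operations.*

**Proof:** A call minimizes $F$ on a polyhedron $\Pi$. It has $m$ active coordinates, and a convex quadratic that agrees on $\Pi$, in value and gradient, with the rest of $F$. Initially $m=n$ and $\Pi=\mathbb R^k_+$.

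If $m=0$, try each set of at most $k$ constraints of $\Pi$ as the support of the multipliers, and solve the KKT conditions by linear programming.

Otherwise apply Lemma 7 in $cd^2$ successive rounds, for an integer constant $c$, to get a grouping of error $\varepsilon=2^{-cd^2}$. For each group and each pair of signs, sum the corresponding quadratic pieces of its terms. Describe every $K_B$ by linear inequalities, and substitute $q^-(\lambda)$ and $q^+(\lambda)$. This gives $H\le2^{cd^{O(1)}}$ affine functions, to which we apply Lemma 8.

The routine intersects $\Pi\cap\Lambda$ with the weak inequalities and equations given by the signs. On this polyhedron, all but $2\varepsilon m$ active coordinates stay on known pieces. It adds their precomputed sums to the quadratic and recurses on the others.

The number of calls is at most $\kappa=(cd)^{O(d)}$, so $2\varepsilon\le\kappa^{-2}$ when $c$ is large. Every polyhedron has at most $\Gamma\log(2n)$ constraints. Each call therefore costs $d^{O(1)}m+\Gamma n^{1/4}$, and Lemma 5 applies. By (6), the minimizer yields $\pi_G(v)$ in $O(kn)$ further operations. □

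### 3.2. Euclidean Projections by Reweighting

Nested search makes exponentially many calls, which forces a very fine grouping. We now make only polynomially many calls, so that a coarser and cheaper grouping suffices.

Fix an integer $\rho$ with $2\le\rho\le d$. For a constant $c$ chosen later, put

$$\varepsilon=d^{-c},\qquad\eta=\frac{\varepsilon}{14d},\qquad L=\lceil\log_\rho(1/\eta)\rceil .$$

The symbol $D$ stands for any quantity bounded by $d^{O(dL)}$.

#### 3.2.1. Cheaper Grouping

The sets $C$ below resemble the halfspace containers of Braverman et al. (2021).

**Lemma 9** *There is $m_0=d^{O(1)}$ such that $m\ge m_0$ vectors can be grouped in $O(\rho d^2Lm)+D$ expected operations, with at most $D$ groups and $4dL$ generators per cone. Within this bound one also obtains a family $\mathcal C$ of $N\le d^{O(cd)}$ sets of groups, called containers, such that:*

*i) every container holds at most $\varepsilon m$ vectors;*

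*ii) for any $q,q'$, some container includes every group that fails to decide $q$ or $q'$.*

**Proof:** Draw a sample $S$ that is an $\eta$-net with probability at least $3/4$. Take $\mathcal T$ from Lemma 4, and let $Q=\bigcup\mathcal T$. Choose $m_0\ge\eta^{-1}\log_2(4|Q|)$, using the bound $|Q|\le d^{O(cd)}$. Divide the vectors into $m_0$ nonempty batches of size at most $2m/m_0$. Give every $q\in Q$ weight 1.

For each batch in turn, build a tree of depth $L$. A node holds a list of $2\rho d$ vectors, drawn independently by weight from the members of $Q$ not decided on the path to it. If none remain, it is a leaf. Its children correspond to the records of the elimination procedure.

Send each vector of the batch down the tree, at cost $O(\rho d^2L)$ by Lemma 2. The vectors reaching a leaf form a group, whose cone is the sum of the cones on the path.

Let $f_j(q)$ be the fraction of batch $j$ whose cones do not decide $q$. After the batch, multiply the weight of $q$ by $1+f_j(q)$. By Lemma 2 ii), for each fixed vector the expected undecided fraction of the weight is at most $\rho^{-L}\le\eta$. The expected final total weight is thus at most $|Q|e^{\eta m_0}$.

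Since $1+f\ge2^f$ on $[0,1]$, Markov's inequality gives, with probability at least $3/4$,

$$\sum_jf_j(q)\le\log_2(4|Q|)+\eta m_0\log_2e\le3\eta m_0\qquad\text{for all }q\in Q.$$

Then each $q\in Q$ is undecided for at most $6\eta m$ vectors.

For $T\in\mathcal T$, let $C(T)$ consist of the groups with $T\not\subseteq K_B$ and $-T\not\subseteq K_B$. All other groups decide every vector of $\operatorname{cone}(T)$. If a group in $C(T)$ decides every member of $T$, validity shows that all its vectors split $T$. So with probability at least $1/2$, every $C(T)$ holds at most $6d\eta m+\eta m\le\varepsilon m/2$ vectors.

Check these sizes, and start again if the check fails. The containers are the unions $C(T)\cup C(T')$. □

#### 3.2.2. Replacing a Group by a Small Program

Divide each group into at most four, according to which bounds are finite. Put $K_B^+=K_B+\operatorname{cone}(-e_l,e_u)$, and define

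$$W_B=\{w\mid w-e_l\in K_B^+,\ e_u-w\in K_B^+\},\qquad X_B=\{(\langle p_i,w\rangle)_{i\in B}\mid w\in W_B\},$$

omitting the condition that belongs to an infinite bound. To *freeze* $B$ is to replace its box by $X_B$ in (5). This extends to quadratic terms the pooling of observations used by Portnoy and Koenker (1997).

With $M_B=\sum_{i\in B}p_ip_i^T$, the term of a frozen group is

$$\max_{w\in W_B}\Big\{w(\lambda)^TM_Bw-\tfrac12w^TM_Bw\Big\}, \tag{7}$$

whose size does not depend on $|B|$.

**Lemma 10** *$X_B$ contains $0$ and lies in the box of $B$. If $K_B$ decides $q^-(\lambda)$ and $q^+(\lambda)$, freezing $B$ does not change $F(\lambda)$.*

**Proof:** Every vector of $K_B^+$ is nonnegative on each $p_i$ in $B$, and $0\in W_B$. This gives the first claim.

For the second, we exhibit the box maximizer in $X_B$. If the lower bounds are finite and $-q^-(\lambda)\in K_B$, take $w=e_l$. If the upper bounds are finite and $-q^+(\lambda)\in K_B$, take $w=e_u$. Otherwise $w=w(\lambda)$ belongs to $W_B$. □

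The *least minimizer* of $F$ is the $\lambda\ge0$ for which $(F(\lambda),\lambda_1,\dots,\lambda_k)$ is lexicographically smallest.

**Lemma 11** *If (5) has $t$ terms, each a single coordinate or a frozen group, its least minimizer exists and can be found in $Dt^{O(1)}$ expected operations. Each term can be evaluated in $D$ operations.*

**Proof:** Write each term in standard form, with $O(dL)$ variables and equations and with $\Theta$ positive semidefinite:

$$\max\{(g+E\lambda)^T\zeta-\tfrac12\zeta^T\Theta\zeta\mid\zeta\ge0,\ E'\zeta=g'\}.$$

After splitting the free multipliers, its KKT conditions are linear equations in nonnegative variables, together with complementarity. Any solution can be replaced by a basic one whose support is contained in the original support, so complementarity is preserved.

Enumerate the complementary, linearly independent sets of columns. This gives $2^{O(dL)}$ explicit polyhedra covering $\mathbb R^k$, each with a maximizer that is affine in $\lambda$. In particular, the term can be evaluated in $D$ operations.

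Apply the randomized form of Lemma 8 with $\Pi=\mathbb R^k_+$ and all $H\le Dt$ inequalities of these polyhedra. The signs identify, for every term, a piece containing the unknown minimizer. On the intersection of these pieces, $\nabla F$ is a known affine map. We find there a KKT point for $\mathbb R^k_+\cap\Lambda$ by solving one linear program for each of the $2^k$ complementarity patterns. Since $(\log H)^{O(d)}\le d^{O(d)}H$, a minimizer $\bar\lambda$ is found within the stated bound.

By (6), a point $\lambda\ge0$ is a minimizer exactly when $\lambda^T\nabla F(\bar\lambda)=0$ and each term's maximizer $\bar\zeta$ at $\bar\lambda$ remains optimal at $\lambda$. The latter means that $g+E\lambda-\Theta\bar\zeta$ has nonpositive inner product with $\zeta-\bar\zeta$ for each vertex $\zeta$ of the feasible set, and with each of its extreme rays. These are $2^{O(dL)}$ linear inequalities in $\lambda$ per term. Then $k$ linear programs give the least minimizer. □

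#### 3.2.3. Reducing the Number of Calls

Consider an instance with $m\ge m_0$ free coordinates and some groups frozen earlier. Let $F$ be its function and $\lambda^\star$ its least minimizer. Apply Lemma 9 to the free coordinates.

For a set $U$ of the new groups, let $F_U$ be obtained by freezing all new groups outside $U$. By Lemmas 9 and 10,

$$F_U\le F_{U'}\le F\quad(U\subseteq U'),\qquad F=\max_{C\in\mathcal C}F_C. \tag{8}$$

For a list $R$ of containers with union $U$, let $\lambda_R$ be the least minimizer of $F_U$. Call $R$ *final* if $F_U(\lambda_R)=F(\lambda_R)$. In that case $\lambda_R=\lambda^\star$, by (8).

Define the convex sets

$$Z_C=\{\lambda\ge0\mid(F_C(\lambda),\lambda)<_{\rm lex}(F(\lambda^\star),\lambda^\star)\}.$$

By (8), they have no common point. If $R$ is not final, then $(F_U(\lambda_R),\lambda_R)<_{\rm lex}(F(\lambda^\star),\lambda^\star)$, and so

$$\lambda_R\in Z_C\qquad\text{for every }C\in R. \tag{9}$$

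The reweighting method of Clarkson (1995) needs a point that lies in most of the sets $Z_C$. His sampling argument does not apply to $\lambda_R$, which may depend on every member of $R$. We instead take a centerpoint of several independent solutions. Kamp et al. (2017) aggregate learned hypotheses by Radon points in a similar spirit.

A *centerpoint* of $h$ points in $\mathbb R^k$ is a point such that every closed halfspace containing it contains at least $h/(k+1)$ of them. One can be found in $(hd)^{O(d)}$ operations by linear programming. It suffices to intersect the closed halfspaces that contain more than $kh/(k+1)$ of the points and whose boundary is spanned by $k$ points among these and $0,e_1,\dots,e_k$.

Put

$$\alpha=\frac1{2d},\qquad\beta=\frac1{6d},\qquad\theta=\frac{\alpha\beta}2,\qquad t=\Big\lceil\frac1\theta\ln\frac{(N+1)^k}\theta\Big\rceil .$$

**Lemma 12** *There is $h=O(d^3\log d)$ with the following property. Let $\nu$ be any distribution on $\mathcal C$, and draw $h$ independent lists from $\nu^t$. With probability at least $1/2$, either some list is final, or every centerpoint $\hat\lambda$ of the $h$ points $\lambda_R$ satisfies $\nu\{C\mid\hat\lambda\notin Z_C\}\le\beta$.*

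**Proof:** For a closed halfspace $Y$, let $\mu(Y)$ be the probability that $R\sim\nu^t$ is not final and $\lambda_R\in Y$. Let $P_C$ be the convex hull of the finitely many $\lambda_R$ with $R$ not final and $C\in R$. By (9), $P_C\subseteq Z_C$.

Call $C$ *bad* if some closed halfspace $Y_C$ with $\mu(Y_C)\ge\alpha$ is disjoint from $P_C$. Fix one such halfspace for each bad $C$, and put $V(\lambda)=\{C\text{ bad}\mid\lambda\in Y_C\}$.

There are at most $(N+1)^k$ distinct sets $V(\lambda)$. A list $R$ that is not final avoids $V(\lambda_R)$, since $\lambda_R\in P_C$ for all $C\in R$. The probability that $R$ is not final and $\nu(V(\lambda_R))>\theta$ is therefore at most $(N+1)^ke^{-\theta t}\le\theta$. It follows that

$$\alpha\,\nu(\text{bad})\le\sum_{C\text{ bad}}\nu(C)\mu(Y_C)=\mathbb E\big[\mathbf 1_{R\text{ not final}}\ \nu(V(\lambda_R))\big]\le2\theta .$$

Thus $\nu(\text{bad})\le\beta$.

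The events defining $\mu(Y)$ have VC dimension at most $k+1$. By uniform convergence (Vapnik & Chervonenkis, 1971), with probability at least $1/2$ their frequencies in $h=O(d\alpha^{-2}\log d)$ trials are all within $\alpha$ of their probabilities.

Assume this, and assume that no list is final. Every closed halfspace $Y$ containing $\hat\lambda$ then has $\mu(Y)\ge\frac1{k+1}-\alpha\ge\alpha$. If $\hat\lambda\notin Z_C$, some such halfspace is disjoint from the polytope $P_C$. Hence $C$ is bad. □

We can now prove the bound (4).

**Theorem 2** *For any integer $2\le\rho\le k$, the projection onto (2) can be computed exactly in*

$$O(\rho\,k^2\log_\rho k\cdot n)+k^{O(k\log_\rho k)}$$

*expected operations. The choice $\rho=2$ gives (4). For fixed $0<\gamma\le1$, the choice $\rho=\lceil k^\gamma\rceil$ gives $O(k^{2+\gamma}n)+k^{O(k)}$.*

**Proof:** We compute the least minimizer recursively. If $m<m_0$, use Lemma 11. Otherwise apply Lemma 9, form the matrices $M_B$, and give each container weight 1. Then repeat the following round, where $\nu$ denotes the normalized weights.

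1. Draw $h$ lists as in Lemma 12 and compute each $\lambda_R$ recursively. If some list is final, return its $\lambda_R$.
2. Compute a centerpoint $\hat\lambda$ of these points.
3. Among the sets $\{C\mid F_C(\hat\lambda)\ge\tau\}$ with $\tau\in\mathbb R$, find the largest whose $\nu$-measure is at most $\beta$. Double the weights of its members.

The output is always correct, because only a final list ends the loop.

*The number of rounds.* Call a completed round *good* if $V^\star=\{C\mid\hat\lambda\notin Z_C\}$ has measure at most $\beta$. The point $\hat\lambda$ lies in the convex hull of the $\lambda_R$, so it is nonnegative. Hence $V^\star$ is one of the sets considered in step 3, and in a good round all its weights are doubled.

By Helly's theorem, some fixed family of at most $k+1$ sets $Z_C$ has empty intersection. Every $V^\star$ contains one of their indices. After $I$ rounds, of which $I_g$ are good, comparison with the total weight gives $2^{I_g/d}\le N(1+\beta)^I$. Therefore

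$$I_g\le d\log_2N+I/4 .$$

By Lemma 12, given the past, each round is good or ends the loop with probability at least $1/2$. Truncate the process after any fixed number of rounds, and let $I$ count the rounds started. Then

$$\tfrac12\mathbb EI\le1+d\log_2N+\tfrac14\mathbb EI .$$

Removing the truncation, the expected number of rounds is at most $4(1+d\log_2N)$.

*The cost.* Since $\log N=O(cd\log d)$, both $t$ and the expected number of recursive calls are at most some $\kappa=(cd)^{O(1)}$, with an exponent independent of $c$. Each call has at most $t\varepsilon m$ free coordinates. Choose the constant $c$ so that $\kappa^3\le d^c$. Then $t\varepsilon\le\kappa^{-2}$.

Grouping and forming the $M_B$ cost $O(\rho d^2Lm)+D$. Steps 1 and 3 need only the differences $F(\lambda)-F_U(\lambda)$. By Lemmas 9 and 10, these involve at most $\varepsilon m$ individual coordinates, so they cost $O(d\varepsilon m)+D$ per point $\lambda$. There are $O(\kappa)$ such points in expectation.

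No instance has more than $D\log(2n)$ frozen groups. Each call, including a base case, thus costs $O(\rho d^2Lm)+Dn^{1/4}$ in expectation. Lemma 5 and $L=O(\log_\rho k)$ give the bound, and (6) gives the projection. □

#### 3.2.4. Discussions

For the two sets of Liu and Ye, Theorem 1 gives exact projections in worst-case $O(n)$ time, as the earlier exact methods do. The gain appears when $k$ grows. The additive term in (4) is at most $n$ as long as $k\log^2k$ is below a small constant multiple of $\log n$. In that range, the bounds and inequalities of (2) cost only a factor $O(\log k)$ beyond the usual normal equations. The last bound of Theorem 2 is never worse than $k^{O(k)}n$, whatever $k$ and $n$ are.

Our bounds count arithmetic operations. We make no claim about bit complexity, and we have not implemented the algorithms.

## 4. Conclusion

A box or an $\ell_1$ ball cut by $k$ linear inequalities admits exact projection in time linear in $n$, at a cost per coordinate that is polynomial in $k$ deterministically and $O(k^2\log k)$ in expectation. Our method does not remove the exponential additive terms, which come from the number of groups. It would also be of interest to remove the factor $\log k$, and to reach a nearly quadratic cost per coordinate without randomization.
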